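# ITERATION COMPLEXITY OF THE LINESEARCH NEWTON–CR METHOD: THE EXPONENT 8/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahito and Orban [*SIAM J. Optim.*, 29 (2019), pp. 1988–2025] replaced the conjugate gradient method (CG) with the conjugate residual method (CR) in the linesearch truncated Newton method of Dembo and Steihaug. We determine, up to a logarithm, how far tuning their inner stopping tests can improve the worst-case number of iterations. We assume exact arithmetic, an objective that is bounded below, and exact Hessians that are bounded and Lipschitz continuous. The Wolfe linesearch has fixed constants $c_1,c_2$ and tries the step lengths $1,\omega,\omega^2,\dots$. Suppose that $2<\omega<2(1-c_1)/(1-c_2)$, that the absolute inner tolerance is $\epsilon/2$ with the relative tolerance of Dahito and Orban, and that the curvature threshold is at most $\epsilon^{4/5}$. Then the gradient norm reaches $\epsilon$ within $O(\epsilon^{-8/5}\log(1/\epsilon))$ iterations. Conversely, for every $\omega>1$, every constant threshold, and every inner tolerance determined by the gradient norm, some function of at most four variables requires $\Omega(\epsilon^{-8/5})$ iterations. With CG, $\Omega(\epsilon^{-2})$ iterations may be needed for every choice of those parameters. The same holds with CR if the linesearch only backtracks, is exact, or expands by $\omega=2$.

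**Key words.** conjugate residual method, truncated Newton method, Wolfe linesearch, worst-case complexity, lower bound

**AMS subject classifications.** 49M15, 65F10, 65K05, 90C30, 90C60

## 1. Introduction.

Our subject is the number of iterations that a truncated Newton method takes on

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x) \tag{1}$$

before it finds a point with $\|\nabla f(x)\|\le\epsilon$. The objective may be nonconvex. It is bounded below, and its Hessian is bounded and Lipschitz continuous. Each iteration applies a Krylov method to

$$Hs=-g,\qquad g=\nabla f(x),\quad H=\nabla^2f(x), \tag{2}$$

and searches along the result.

Dembo and Steihaug (1983) apply CG (Hestenes and Stiefel (1952)) to (2). They stop when the residual is small or when a direction has curvature at most a threshold $\epsilon_H$. In the latter event, they discard that direction and return the current iterate, or $-g$ if no step has been taken. Dahito and Orban (2019) do the same with CR (Stiefel (1955)). They prove global and fast local convergence under the Wolfe conditions. For fixed $n$ and $\epsilon_H>0$, their Lemma 1 yields an $O(\epsilon^{-2})$ iteration bound by the standard argument. Their linesearch experiments show little difference between the two solvers, and they leave open whether CR is superior on other problems.

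The order $\epsilon^{-2}$ is also that of steepest descent, and Newton's method can be as slow (Cartis, Gould, and Toint (2010)). The optimal dimension-free order for second-order methods is $\epsilon^{-3/2}$ (Nesterov and Polyak (2006), Carmon et al. (2020)). The Krylov methods designed to reach that order differ from the two above. Royer, O'Neill, and Wright (2020) shift $H$ and search along directions of negative curvature. Liu and Roosta (2022b) report an $O(\epsilon^{-3/2})$ bound for a MINRES method that has a different inner test and searches along residuals of nonpositive curvature. Rahbarnia, Monnet, and Orban (2026) question that bound and analyze a regularized method, compatible with truncated CR, in which steps of positive curvature contribute $O(\epsilon^{-2})$ iterations. Zeng et al. (2026) give an asymptotic analysis of a regularized MINRES method. We know of no bound better than $O(\epsilon^{-2})$ for the unregularized methods that discard the direction of low curvature.

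We show that, within this classical scheme, the choice of inner solver changes the exponent. Take an absolute inner tolerance of $\epsilon/2$, the relative tolerance used by Dahito and Orban, and a Wolfe linesearch whose expansion factor satisfies (18) below. For $0\le\epsilon_H\le1$, the worst-case number of iterations with CR is then of order

$$\epsilon^{-8/5}+\epsilon_H^{1/2}\,\epsilon^{-2}, \tag{3}$$

up to one factor $\log(1/\epsilon)$ (Theorems 1 and 3). No constant threshold and no tolerance determined by $\|g\|$ can remove the first term, even if both are tuned to $\epsilon$ (Theorem 3). With CG, no choice of those parameters improves on $\epsilon^{-2}$ (Theorem 2).

The reason for the difference is that CR detects low curvature along its *residual*. After a unit step, that residual is nearly the next negative gradient, so the method recovers the discarded direction one iteration later. The Taylor error incurred during this delay produces the exponent $8/5$.

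Section 2 collects the properties of CR that we need. Section 3 describes the linesearch and proves the upper bound. The lower bounds are constructed in section 4, and section 5 discusses their scope.

**Notation.** Norms are Euclidean and arithmetic is exact. The index $j$ counts outer iterations. We write $K_i=\operatorname{span}\{g,Hg,\dots,H^{i-1}g\}$, with $K_0=\{0\}$. For positive quantities, $a\asymp b$ means that $a=O(b)$ and $b=O(a)$, and $a\sim b$ means that $a/b\to1$.

## 2. Properties of modified CR.

Algorithm 1 is Algorithm 2 of Dahito and Orban (2019), with its auxiliary recurrences replaced by the quantities that they compute:

$$\rho_k=\|r_k\|^2,\qquad \zeta_k=r_k^THr_k,\qquad \pi_k=\|p_k\|^2,\qquad \delta_k=p_k^THp_k.$$

We also allow the values $\tau=0$ and $\epsilon_H=0$.

---

**Algorithm 1** Modified CR for (2).

**Require:** $H=H^T$, $g\ne0$, tolerance $0\le\tau<\|g\|$, threshold $\epsilon_H\ge0$.

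Set $s_0=0$ and $r_0=p_0=-g$. For $k=0,1,\dots$:

1. If $\|r_k\|\le\tau$, return $d=s_k$. *(residual exit)*
2. If $\zeta_k\le\epsilon_H\rho_k$ or $\delta_k\le\epsilon_H\pi_k$, return $d=s_k$ if $k\ge1$, and $d=-g$ if $k=0$. *(curvature exit)*
3. Set $\alpha_{k+1}=\zeta_k/\|Hp_k\|^2$, $s_{k+1}=s_k+\alpha_{k+1}p_k$, and $r_{k+1}=r_k-\alpha_{k+1}Hp_k$.
4. Set $p_{k+1}=r_{k+1}+(\zeta_{k+1}/\zeta_k)p_k$.

---

We call the final value of $k$ the *exit index*. For $i<k$, both $\zeta_i$ and $\delta_i$ are positive. The usual induction (Luenberger (1970, Theorem 1), Dahito and Orban (2019, Theorem 1 and Corollary 1)) needs nothing more, and gives

$$s_i\in K_i,\qquad r_i=-g-Hs_i\perp HK_i,\qquad K_{i+1}=\operatorname{span}\{r_0,\dots,r_i\}\qquad(0\le i\le k). \tag{4}$$

Thus $r_0,\dots,r_k$ are $H$-conjugate, $H$ is positive definite on $K_k$, and $k\le n$. The next identities are elementary consequences of (4). For the first, compare Liu and Roosta (2022a).

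**LEMMA 1.** *Let the exit index be $k\ge1$, and let $\|H\|\le M$. Then $\rho_0>\dots>\rho_k$ and*

$$r_i^Tr_l=\rho_{\max(i,l)}\qquad(0\le i,l\le k), \tag{5}$$

$$s_k=\sum_{i<k}\frac{\rho_i-\rho_k}{\zeta_i}\,r_i, \tag{6}$$

$$\zeta_k\le M(\rho_i-\rho_k)\qquad(i<k). \tag{7}$$

*If $l\le k$ and $\zeta_l>0$, then $\delta_l>0$ and, with $Z_i=\zeta_0^{-1}+\dots+\zeta_i^{-1}$,*

$$\frac{\rho_l}{\zeta_l}\ \le\ \frac{\pi_l}{\delta_l}\ =\ \rho_lZ_l+\sum_{i<l}(\rho_i-\rho_{i+1})\frac{Z_i^2}{Z_l}\ \le\ \sum_{i\le l}\frac{\rho_i}{\zeta_i}. \tag{8}$$

*Proof.* If $i\le l$, then $r_i-r_l\in HK_l$ is orthogonal to $r_l$, which gives (5). It follows that $\|r_i-r_l\|^2=\rho_i-\rho_l$. The sequence $\rho_i$ decreases strictly because $r_i-r_{i+1}=\alpha_{i+1}Hp_i\ne0$.

In the conjugate basis $r_0,\dots,r_{k-1}$, the $i$th coefficient of $s_k$ is $r_i^THs_k/\zeta_i=r_i^T(r_0-r_k)/\zeta_i$. This gives (6). Inequality (7) follows from $\zeta_i+\zeta_k=(r_i-r_k)^TH(r_i-r_k)$.

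Step 4 yields $p_l=\zeta_l\sum_{i\le l}r_i/\zeta_i$. Hence $\delta_l=\zeta_l^2Z_l$ and

$$\frac{\pi_l}{\delta_l}=\frac1{Z_l}\sum_{i,i'\le l}\frac{\rho_{\max(i,i')}}{\zeta_i\zeta_{i'}}.$$

Summation by parts gives the equality in (8), and the lower bound follows from it. The upper bound follows from $\rho_{\max(i,i')}\le\rho_i$. ∎

For the returned direction $d$, we write throughout

$$A=-g^Td,\qquad B=d^THd.$$

In the next lemma, (10) refines the inequality $B\le A$ of Liu and Roosta (2022a), and (13) appears in Zeng et al. (2026, proof of Lemma 3.2).

**LEMMA 2.** *Under the assumptions of Lemma 1, let $\chi=1-\rho_k/\rho_0\in(0,1]$. Then*

$$\tau\|d\|\le A, \tag{9}$$

$$0<B\le\chi A,\qquad A^2/B\ge\rho_0^2/\zeta_0, \tag{10}$$

$$\|g+tHd\|^2=\big(1+t(t-2)\chi\big)\|g\|^2\qquad(t\in\mathbb R). \tag{11}$$

*At a curvature exit,*

$$\zeta_k\le\epsilon_H(\rho_k+MA). \tag{12}$$

*If $k\ge2$, then*

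$$\|Hg\|^2\le M\zeta_0. \tag{13}$$

*Proof.* By (5) and (6),

$$A=\sum_{i<k}\frac{(\rho_i-\rho_k)\rho_i}{\zeta_i},\qquad B=\sum_{i<k}\frac{(\rho_i-\rho_k)^2}{\zeta_i},\qquad \|d\|\le\sum_{i<k}\frac{(\rho_i-\rho_k)\sqrt{\rho_i}}{\zeta_i}.$$

We obtain (9) because $\sqrt{\rho_i}>\tau$ for $i<k$. The inequality $\rho_i-\rho_k\le\chi\rho_i$ gives $B\le\chi A$. The term $i=0$ gives $A\ge\chi\rho_0^2/\zeta_0$, and (10) follows. Identity (11) comes from the orthogonal decomposition $g+tHd=(t-1)(r_0-r_k)-r_k$.

Inequality (12) is immediate if $\zeta_k\le\epsilon_H\rho_k$. Otherwise $\zeta_k>0$ and $\delta_k\le\epsilon_H\pi_k$, so (8) gives $1\le\epsilon_H\sum_{i\le k}\rho_i/\zeta_i$. Multiplying by $\zeta_k$ and applying (7) to the terms $i<k$ gives (12).

If $k\ge2$, then $H$ defines an inner product on $K_2$. The Cauchy–Schwarz inequality for $g$ and $Hg$ gives $\|Hg\|^4\le\zeta_0\,g^TH^3g\le\zeta_0M\|Hg\|^2$. ∎

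## 3. Complexity in a linesearch context.

We assume that $f$ is twice continuously differentiable and that, for positive constants $M$, $L$, and $\Delta$,

$$\|\nabla^2f(x)\|\le M,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|,\qquad f(x_0)-\inf f\le\Delta. \tag{A}$$

### 3.1. Truncated Newton algorithm.

Fix $0<c_1<\frac12$ and $c_1<c_2<1$. The Wolfe conditions are

$$f(x+td)\le f(x)+c_1t\,g^Td, \tag{14}$$

$$\nabla f(x+td)^Td\ge c_2\,g^Td. \tag{15}$$

Dahito and Orban (2019, Algorithm 3) do not prescribe how to find $t$. Algorithm 2 is their method with exact Hessians and the usual bracketing search.

---

**Algorithm 2** Truncated Newton method for (1).

**Require:** $x_0$, $\epsilon>0$, $\epsilon_H\ge0$, expansion factor $\omega>1$.

For $j=0,1,\dots$, as long as $g_j=\nabla f(x_j)$ satisfies $\|g_j\|>\epsilon$:

1. Choose $\tau_j\in[0,\|g_j\|)$ and compute $d_j$ by Algorithm 1 with $H_j=\nabla^2f(x_j)$.
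2. Try $t=1,\omega,\omega^2,\dots$ in turn, until one of the following occurs.
   - The trial satisfies (14) and (15). Accept it as $t_j$.
   - The trial violates (14). Choose any $t_j$ that satisfies (14) and (15) and lies strictly between this trial and the previous one, or zero if there is none.
3. Set $x_{j+1}=x_j+t_jd_j$.

---

The trials end because $f$ is bounded below. When a trial violates (14), a minimizer of $f(x+td)-c_1t\,g^Td$ over the last interval is an acceptable $t_j$.

We use Taylor's theorem in two forms. First,

$$\|g_{j+1}-g_j-t_jH_jd_j\|\le\tfrac12L\|t_jd_j\|^2. \tag{16}$$

Second, (14) and (15) are respectively equivalent to

$$\frac{tB}{2A}+E_1\le1-c_1\quad\text{and}\quad\frac{tB}{A}+E_2\ge1-c_2,\qquad\text{where } |E_1|,|E_2|\le\frac{Lt^2\|d\|^3}{2A}. \tag{17}$$

### 3.2. Upper bound.

In this subsection, we require

$$2<\omega<\frac{2(1-c_1)}{1-c_2}, \tag{18}$$

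$$\frac\epsilon2\le\tau_j\le\frac\epsilon2+\min\big(0.1,\sqrt{\|g_j\|}\big)\|g_j\|. \tag{19}$$

The interval in (18) is never empty. For $c_1=10^{-4}$ and $c_2=0.9$, it is $(2,19.998)$. The upper end of (19) is the tolerance in the experiments of Dahito and Orban, with the absolute tolerance raised from $0$ to $\epsilon/2$. We also assume that $\epsilon\le\min(M^2/L,\,L^{3/2}/M^3)$.

Let $\mu=(1-c_2)/2$. Let $c\in(0,\mu]$ be a sufficiently small constant. Each restriction that we place on $c$ involves only $c_1$, $c_2$, and $\omega$. Define

$$\eta=c\,\min\left(\frac{\epsilon^{8/5}}{L^{2/5}M^{1/5}},\ \frac{\epsilon^2}{\sqrt{M\epsilon_H}}\right),\qquad \sigma=\frac{L\eta^2}{\epsilon^3},\qquad Q=\frac{M\eta}{\epsilon^2},$$

where the second entry of the minimum is infinite if $\epsilon_H=0$. Substitution shows that

$$\sigma\le c^2,\qquad \sigma^2Q\le c^5,\qquad \epsilon_HM\eta\le\frac{c^2\epsilon^4}{\eta},\qquad Q\le c\left(\frac{M^2}{L\epsilon}\right)^{2/5}. \tag{20}$$

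We call iteration $j$ *short* if it is executed and $-t_jg_j^Td_j\le\eta$. By (14), every other executed iteration reduces $f$ by more than $c_1\eta$. It therefore suffices to bound the number of consecutive short iterations.

**LEMMA 3.** *If iteration $j$ is short, its exit index is at least one, and either $t_j=1$ or $t_j\ge\omega$. Moreover, $Q>\mu$ and*

$$\frac{t_jB}{A}\ge\mu,\qquad g_j^TH_jg_j\ge\frac{\mu\|g_j\|^4}{\eta},\qquad \|g_j\|^2\le\frac{M\eta}{\mu}=\frac{Q\epsilon^2}{\mu}, \tag{21}$$

$$\|g_{j+1}-g_j-t_jH_jd_j\|\le2\sigma\epsilon,\qquad \|H_{j+1}-H_j\|\le\frac{2\sigma\epsilon^2}{\eta}. \tag{22}$$

*Proof.* We have $\|d_j\|\le2A/\epsilon$. This follows from (9) and (19) if the exit index is positive, and from $d_j=-g_j$ otherwise. Thus $\|t_jd_j\|\le2\eta/\epsilon$, which gives (22).

At $t=t_j$, the errors in (17) are at most $4\sigma$, which is at most $\mu$ for small $c$. Hence (15) gives $t_jB/A\ge\mu$. Therefore

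$$\eta\ \ge\ t_jA\ \ge\ \mu\frac{A^2}{B}\ \ge\ \mu\frac{\|g_j\|^4}{g_j^TH_jg_j}\ \ge\ \frac{\mu\|g_j\|^2}{M}. \tag{23}$$

The third inequality is (10) if the exit index is positive, and is an equality otherwise. This proves (21) and, because $\|g_j\|>\epsilon$, also $Q>\mu$. By (20) and (21),

$$\epsilon_H\le\frac{c^2\epsilon^2}{Q\eta}\le\frac{\mu\epsilon^2}{\eta}<\frac{g_j^TH_jg_j}{\|g_j\|^2},$$

so the exit index is positive.

Now $B\le A$ by (10), and so $A\le\eta/\mu$ by (23). For every $t\in(0,\omega]$, the errors in (17) are thus at most $E=4\omega^2c^2/\mu^2$. If $t_j<1$, then (14) fails at $t=1$, which implies $\frac12+E>1-c_1$. If $1<t_j<\omega$, then (15) fails at $t=1$ and (14) fails at $t=\omega$, which implies

$$1-c_1<\frac{\omega B}{2A}+E<\frac\omega2(1-c_2+E)+E.$$

For small $c$, the first conclusion contradicts $c_1<\frac12$ and the second contradicts (18). ∎

We treat the two kinds of short iteration separately.

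**LEMMA 4.** *There is $\mu'>0$, depending only on $c_2$ and $\omega$, such that every short iteration with $t_j\ge\omega$ satisfies $\|g_{j+1}\|\ge(1+\mu')\|g_j\|$.*

*Proof.* By (10) and (21), $t_j\chi\ge\mu$. Hence (11) and (22) give

$$\|g_{j+1}\|\ge\Big(\sqrt{1+\mu(\omega-2)}-2c^2\Big)\|g_j\|.$$

The claim follows for small $c$ because $\omega>2$. ∎

The next lemma shows that a unit step recovers the discarded direction.

**LEMMA 5.** *If iteration $j$ is short and $t_j=1$, then iterations $j+1$ and $j+2$ are not both short.*

*Proof.* Suppose that all three are short. Let $r=-g_j-H_jd_j$ be the final residual at iteration $j$, and put

$$\bar g=g_{j+1},\quad \bar H=H_{j+1},\quad \bar\zeta=\bar g^T\bar H\bar g,\quad e=\bar g+r,\quad U=\frac{\epsilon^2\|\bar g\|^2}{\eta}.$$

By (21), (22), and $\|\bar g\|>\epsilon$,

$$\|e\|\le2\sigma\epsilon,\qquad \|r\|\le2\|\bar g\|,\qquad \frac{\epsilon^4}{\eta}\le U\le\frac{\bar\zeta}{\mu}. \tag{24}$$

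We first identify the exit at iteration $j$. From (21) and $\epsilon\le L^{3/2}/M^3$, we get $\|g_j\|^{3/2}\le(c/\mu)^{3/4}\epsilon$. A residual exit would give

$$\|\bar g\|\le\Big(\tfrac12+(c/\mu)^{3/4}+2c^2\Big)\epsilon\le\epsilon$$

for small $c$, and iteration $j+1$ would not be executed. The exit is therefore a curvature exit.

Because $A\le\eta$ and $\|r\|^2\le\|g_j\|^2\le M\eta/\mu$, it follows from (12) and (20) that $r^TH_jr\le2c^2U/\mu$. Together with (22) and (24), this gives

$$r^T\bar Hr\le\Big(\frac{2c^2}{\mu}+8c^2\Big)U,\qquad M\|e\|^2\le4\sigma^2Q\,\frac{\epsilon^4}{\eta}\le4c^5U. \tag{25}$$

We claim next that

$$\|\bar H\bar g\|\le\frac{3\sqrt Q}{\mu^{3/2}\epsilon}\,\bar\zeta. \tag{26}$$

If iteration $j+1$ has exit index at least two, then (13) and (24) give

$$\|\bar H\bar g\|\le\bar\zeta\sqrt{M/\bar\zeta}\le\bar\zeta\sqrt{Q/\mu}\,/\epsilon,$$

which implies (26). Otherwise its exit index is one, and its step has the form $-\beta\bar g$ with $\beta>0$. The first inequality in (21) then gives $\beta\ge\mu\epsilon^2/\bar\zeta$. Because iteration $j+2$ is also short, (21) and (22) give

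$$\beta\|\bar H\bar g\|\le\|g_{j+2}\|+\|\bar g\|+2\sigma\epsilon\le3\epsilon\sqrt{Q/\mu}.$$

This proves (26).

Finally, expanding $r^T\bar Hr$ with $r=e-\bar g$ yields

$$\bar\zeta\le r^T\bar Hr+M\|e\|^2+2\|e\|\,\|\bar H\bar g\|.$$

We insert (24)–(26), use $\sigma\sqrt Q\le c^{5/2}$, and divide by $\bar\zeta>0$ to obtain

$$1\le\frac{2c^2}{\mu^2}+\frac{8c^2+4c^5}{\mu}+\frac{12c^{5/2}}{\mu^{3/2}}.$$

This is false for small $c$. ∎

**THEOREM 1.** *Assume* (A), (18), *and* (19). *Let $\epsilon_H\ge0$ and $0<\epsilon\le\min(M^2/L,\,L^{3/2}/M^3)$. Then Algorithm 2 performs at most*

$$C\left(1+\frac{\Delta L^{2/5}M^{1/5}}{\epsilon^{8/5}}+\frac{\Delta\sqrt{M\epsilon_H}}{\epsilon^2}\right)\left(1+\log\frac{M^2}{L\epsilon}\right)$$

*iterations, where $C$ depends only on $c_1$, $c_2$, and $\omega$.*

*Proof.* Consider $m\ge3$ consecutive short iterations. By Lemmas 3 and 5, the first $m-2$ of them have $t_j\ge\omega$. Lemma 4 and (21) then give $(1+\mu')^{m-2}\le\sqrt{Q/\mu}$. By (20), $m=O(1+\log(M^2/(L\epsilon)))$. At most $\Delta/(c_1\eta)$ iterations are not short, so there are at most $1+\Delta/(c_1\eta)$ maximal runs of short iterations. ∎

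## 4. Lower bounds.

Let $\mathcal F$ be the set of pairs $(f,x_0)$ such that $f$ is infinitely differentiable and (A) holds with $M=3$ and $L=\Delta=1$. In this section, $\omega>1$ is arbitrary and (19) is not assumed. Constants, including those in asymptotic notation, depend only on $c_1$, $c_2$, and $\omega$. Fix $\kappa$ and $N$ such that

$$1-c_2<\kappa<\min\big(1,\ \omega(1-c_2)\big),\qquad N\ge3,\qquad \kappa+1/N\le1. \tag{27}$$

The role of $\kappa$ follows from (17). Suppose that $\omega^mB/A$ is close enough to $\kappa$ for an integer $m\ge0$, and that the errors in (17) are small enough for $t\le\omega^m$. Then all trials up to $\omega^m$ satisfy (14), and only the last of them satisfies (15). The linesearch thus returns $\omega^m$.

We write $x=(\xi,y)$ with $\xi\in\mathbb R$. Each example starts from an infinite run down a valley, which the next lemma cuts off.

**LEMMA 6.** *There is $\gamma_0>0$ with the following property. Let $\tilde f=-\gamma\xi+G(\xi,y)$, where $0<\gamma\le\gamma_0$ and $G$ is smooth with*

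$$\|\nabla^2G\|\le2,\qquad \|\nabla^3G\|\le\tfrac12,\qquad G(x_0)-\inf G\le\tfrac12.$$

*Suppose that a method generates an infinite sequence on $\tilde f$ with $\xi_0=0$ and $0\le\gamma(\xi_{j+1}-\xi_j)\le a$. Suppose also that iteration $j$ evaluates $\tilde f$ and its derivatives only on the segment $[x_j,x_{j+1}]$. Then the method performs at least $\lfloor1/(4a)\rfloor$ iterations on some $(f,x_0)\in\mathcal F$ of the same dimension. If $G$ is convex, so is $f$.*

*Proof.* Fix a smooth concave function $\Psi$ that is the identity on $(-\infty,\frac14]$ and is constant on $[\frac12,\infty)$. Then $\Psi\le\frac12$. Put $f=-\Psi(\gamma\xi)+G$. The second and third derivatives of the first term are $O(\gamma^2)$ and $O(\gamma^3)$, so $(f,x_0)\in\mathcal F$ for small $\gamma_0$. The functions $f$ and $\tilde f$ agree, with all their derivatives, where $\gamma\xi\le\frac14$. ∎

### 4.1. Examples in two variables.

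The following examples are based on the classical zigzag of steepest descent (Akaike (1959)). They show that Theorem 1 depends on both the inner solver and the linesearch.

**THEOREM 2.** *Let $\epsilon$ be sufficiently small. For each method below, there is a convex problem in $\mathcal F$ with $n=2$ on which it performs at least $\lfloor1/(32\epsilon^2)\rfloor$ iterations, for all $\epsilon_H\ge0$ and all tolerances $\tau_j\in[0,\|g_j\|)$:*

1. *Algorithm 2 with the modified CG of Dembo and Steihaug (1983) in place of CR;*
2. *Algorithm 2 with an exact linesearch;*
3. *Algorithm 2 with Armijo backtracking from $t=1$;*
4. *Algorithm 2 with $\omega=2$.*

*In addition, for every $\omega>1$ and $\epsilon_H>0$, there is such a problem on which Algorithm 2 performs at least $\lfloor\min(1,\epsilon_H)/(16\omega\epsilon^2)\rfloor$ iterations, whatever the tolerances.*

*Proof.* Let $\gamma=2\epsilon$ and $\tilde f=-\gamma\xi+\frac12\lambda y^2$ with $0<\lambda\le2$. Start at $\xi_0=0$ with $-g_0=\gamma(1,w)$. The step $-(2/\lambda)g_j$ changes the sign of $w$ and increases $\gamma\xi$ by $2\gamma^2/\lambda$. If CR takes a step, that step is $-g_j/\lambda$ and leaves the residual $(\gamma,0)$, which has zero curvature. Hence CR returns $-g_j$ or $-g_j/\lambda$.

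For methods 1 and 2, take $\lambda=2$ and $w=1$. The first CG iterate is $-g_j$. The second CG direction is conjugate to $g_j$, so it is parallel to $(1,0)$ and has zero curvature. Thus CG returns $-g_j$ whichever test stops it. The unit step is the exact minimizer along that direction and is accepted. Method 2 takes the same steps. They remain exact minimizers after the cutoff in Lemma 6, because $f$ is strictly convex along each search line.

For method 3, take $w=0$. Each direction is $-g_j$, the unit step is accepted, and $\gamma\xi$ increases by $\gamma^2$.

For method 4, take $\lambda=1$ and $w^2/(1+w^2)=\frac23(1-c_2)$. Then $d_j=-g_j$ and $B/A=\frac23(1-c_2)$. By (17), $t=1$ satisfies only (14), and $t=2$ is accepted.

In all four cases, Lemma 6 applies with $a=8\epsilon^2$.

For the last claim, let $m\ge0$ be the least integer with $\omega^m\epsilon_H\ge1$. Take $\lambda=2\omega^{-m}$ and $w^2/(1+w^2)=\kappa/2$. The curvature along $g_j$ is $\kappa\omega^{-m}\le\epsilon_H$, so $d_j=-g_j$. By (27), $t_j=\omega^m=2/\lambda$. We may thus take $a=\gamma^2\omega^m\le4\omega\epsilon^2/\min(1,\epsilon_H)$. Since $G(x_0)\le a$, Lemma 6 applies if $a\le\frac14$, and otherwise there is nothing to prove. ∎

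### 4.2. Three periodic orbits.

We now construct three runs, indexed by $k\in\{1,2,3\}$, that have period two up to an isometry. Each depends on a large parameter $q$, and asymptotic notation in this subsection refers to $q\to\infty$.

At even iterates, the gradient norm is of order $\sqrt q$, CR exits at index $k$, and the unit step is accepted. At odd iterates, the gradient norm is near one, CR exits at index one, and the linesearch expands the step by a factor of about $q$. The three orbits correspond to the three tests that can stop CR at an even iterate: the test on $\|r_k\|$, the test on $\delta_k$, and the test on $\zeta_k$.

**Eigenvalues.** For $k=1$, let $R(\lambda)=1-\lambda$. For $k\in\{2,3\}$, let

$$\lambda_0=N/q,\qquad R(\lambda)=(1-\lambda)(1-u\lambda),$$

where $u$ is determined by $R(\lambda_0)=1/(N-1)$. Thus $u\sim u_0q$, where $u_0=\frac{N-2}{N(N-1)}\in(0,\frac1N)$.

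The polynomial $(1-q\lambda)R(\lambda)$ vanishes at $\lambda=1$. On $[0.9,1.1]$, its derivative has constant sign and magnitude of order $q^{\deg R}$. Its absolute value therefore equals one at exactly two points $\lambda_1<1<\lambda_2$ of that interval, and $|\lambda_i-1|\asymp q^{-\deg R}$ for $i=1,2$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ if $k=1$, and $\Lambda=\operatorname{diag}(\lambda_0,\lambda_1,\lambda_2)$ otherwise. The dimension $n$ is accordingly $3$ or $4$. The diagonal matrix $(I-q\Lambda)R(\Lambda)$ has diagonal entries $\pm1$, and the values $R(\lambda_i)$ alternate in sign.

**Even iterates.** We choose the gradient so that $R$ is a CR residual polynomial. Scott (1979) chose starting vectors in a similar way to prescribe Ritz values. Define $w_i>0$ by

$$w_i^2=\frac{W}{\lambda_i\,|R(\lambda_i)|\prod_{l\ne i}|\lambda_i-\lambda_l|}, \tag{28}$$

where $W>0$ is chosen so that $\|w\|^2=\kappa q$. For $i=1,2$, we have $w_i^2\asymp Wq^{1+\deg R}$. For $k\ge2$, we also have $w_0^2\asymp Wq$. Hence

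$$w_1^2+w_2^2\sim\kappa q,\qquad w_0^2\asymp1/q\quad(k\ge2). \tag{29}$$

Put $H=\operatorname{diag}(0,\Lambda)$ and $b=(1,w)$.

**LEMMA 7.** *Apply Algorithm 1 to $H$ and $g=-b$ with $\tau=\epsilon_H=0$. Its exit index is $n-1$, and every residual has first component one. Moreover:*

1. *$r_k=(1,R(\Lambda)w)$ for $k\in\{1,2\}$, and $r_3=(1,0)$ for $k=3$.*
2. *The vector $d=s_k$ has a positive first component and satisfies $\|d\|=O(q)$ and $A\asymp q$. The ratio $B/A$ tends to a limit in $[\kappa,1]$. In addition, $\|d\|\asymp\sqrt q$ if $k=1$, and $\|d\|\asymp q$ if $k=3$.*
3. *For $k\ge2$, let $\theta(q)=\delta_2/\pi_2$. Then $\theta(q)\sim\lambda_0w_0^2\asymp q^{-2}$. For large $q$, $\theta(q)$ is strictly smaller than each of $\zeta_0/\rho_0$, $\zeta_1/\rho_1$, $\zeta_2/\rho_2$, and $\delta_1/\pi_1$.*

*Proof.* The first row of $H$ is zero, so every residual has first component one. A nonzero polynomial of degree less than $n-1$ cannot vanish at all the $\lambda_i$. Hence $H$ is positive definite on $K_{n-1}$, and $HK_{n-1}$ is the range of $H$. By (4), the algorithm reaches $r_{n-1}=(1,0)$ and stops there.

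For a polynomial $p$ of degree less than $\deg R=n-2$, (28) and the alternating signs give

$$\big(R(H)b\big)^THp(H)b=\pm W\sum_i\frac{p(\lambda_i)}{\prod_{l\ne i}(\lambda_i-\lambda_l)}=0,$$

because the sum is a divided difference of order $n-2$. This orthogonality characterizes the residual at index $\deg R$, which proves part 1.

Since $H$ is injective on $K_k$, the residual determines $s_k$. For $k=3$, the residual polynomial is $\prod_i(1-\lambda/\lambda_i)$. We find

$$d=\begin{cases}(1,\ w),&k=1,\\[2pt] \big(1+u,\ (I+u(I-\Lambda))w\big),&k=2,\\[2pt] \big(\sum_i\lambda_i^{-1},\ \Lambda^{-1}w\big),&k=3.\end{cases}$$

The component associated with $\lambda_0$ contributes $O(1)$ to $A$ and to $B$. By (29), $B\sim\kappa q$ in each case, while $A/q$ tends to $\kappa$, $\kappa+u_0$, and $\kappa+1/N$, respectively. Part 2 now follows from (27).

For part 3, note that $\rho_0\sim\zeta_0\sim\kappa q$ and

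$$\alpha_1-1=\frac{w^T\Lambda(I-\Lambda)w}{\|\Lambda w\|^2}=O(q^{-2}).$$

The components of $r_1=(1,(I-\alpha_1\Lambda)w)$ associated with $\lambda_1$ and $\lambda_2$ thus have squares of size $O(q^{-3})$. Using also $r_2=(1,R(\Lambda)w)$, we obtain

$$\rho_1\to1,\qquad \zeta_1\sim\lambda_0w_0^2\asymp q^{-2},\qquad \rho_2\to1,\qquad \zeta_2\sim\kappa/q.$$

By (8), $\pi_1/\delta_1=\rho_1Z_1+O(q^{-3})$. By (8) again and the inequality $Z_1^2/Z_2\ge2Z_1-Z_2=Z_1-1/\zeta_2$,

$$\frac{\pi_2}{\delta_2}\ \ge\ \rho_2Z_2+(\rho_1-\rho_2)\frac{Z_1^2}{Z_2}\ \ge\ \rho_1Z_1+\frac{2\rho_2-\rho_1}{\zeta_2}.$$

The last term is asymptotic to $q/\kappa$. For large $q$, the two bounds in (8) therefore give

$$\frac{\rho_1}{\zeta_1}\le\frac{\pi_1}{\delta_1}<\frac{\pi_2}{\delta_2}\le\frac{\rho_1}{\zeta_1}+O(q).$$

Part 3 follows. ∎

**Odd iterates.** Define $z$, $\nu$, $v$, and $S$ as follows.

| $k$ | $z$ | $\nu$ | $v$ | $S$ |
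|---|---|---|---|---|
| 1 | $R(\Lambda)w$ | $z^T\Lambda(I-\Lambda)^2z$ | $0$ | $(I-q\Lambda)R(\Lambda)$ |
| 2 | $R(\Lambda)w$ | $0$ | $0$ | $(I-q\Lambda)R(\Lambda)$ |
| 3 | $-(q\Lambda)^{-1}w$ | $z^T\Lambda(I-\Lambda)^2z$ | $z$ | $I$ |

By (29),

$$z_1^2+z_2^2\sim\kappa/q,\qquad \|z\|^2=O(1/q),\qquad 0\le\nu=O(q^{-2}). \tag{30}$$

Put $H'=\operatorname{diag}(-\nu,\Lambda)$ and $b'=(1,z)$. Primes denote the CR quantities for $H'$ and $g=-b'$.

**LEMMA 8.** *We have $\rho_0'\to1$, $\zeta_0'\sim\kappa/q$, and $\alpha_1'\to1$. For large $q$, $\zeta_1'\le0$ if $k\in\{1,3\}$, and $\zeta_1'<\theta(q)\rho_1'$ if $k=2$.*

*Proof.* By (30), $\rho_0'\to1$, and both $\zeta_0'=z^T\Lambda z-\nu$ and $\|H'b'\|^2=\|\Lambda z\|^2+\nu^2$ are asymptotic to $\kappa/q$. This proves the first statement.

Let $k\in\{1,3\}$. The nonzero vector $p=(I-H')b'$ satisfies $p^TH'p=-\nu(1+\nu)^2+\nu\le0$. It lies in the span of the conjugate vectors $r_0'$ and $r_1'$. Since $\zeta_0'>0$, we must have $\zeta_1'\le0$.

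Let $k=2$. Then $\alpha_1'-1=z^T\Lambda(I-\Lambda)z/\|\Lambda z\|^2=O(1/q)$. Consequently, $\rho_1'\to1$ and

$$\zeta_1'=(1+o(1))\lambda_0z_0^2+O(q^{-3})\sim\frac{\lambda_0w_0^2}{(N-1)^2}\sim\frac{\theta(q)}{(N-1)^2}.$$

The claim follows because $N\ge3$. ∎

We say that $q$ is *admissible* for orbit $k$ if $q/\alpha_1'$ is an integer power of $\omega$. All the data depend continuously on large $q$, and $\alpha_1'\to1$. By the intermediate value theorem, every interval $[\bar q,2\omega\bar q]$ with $\bar q$ large contains an admissible value for each orbit.

**The objective.** As in Cartis, Gould, and Toint (2010), we build a smooth function with prescribed derivatives at the intended iterates. Let $d$ be as in Lemma 7, and put

$$F_0(\xi,y)=-\xi+\tfrac12y^T\Lambda y,\qquad x_0=(0,-\Lambda^{-1}w),\qquad x_1=x_0+d,\qquad x_2=x_1+qb'.$$

Then

$$-\nabla F_0(x_0)=b,\qquad -\nabla F_0(x_1)=r_k=b'-(0,v),\qquad -\nabla F_0(x_2)=r_k-qHb'=(1,Sw).$$

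Hence $x_2=Jx_0$, where $J$ is the affine isometry $J(\xi,y)=(\xi+\xi_2,Sy)$. Extend the sequence to all integers $j$ by $x_{j+2}=Jx_j$. The coordinate $\xi_j$ is increasing. Each increment is $O(q)$, and the increment from an odd index is exactly $q$.

Let $\ell=\frac13\min(\|d\|,q)$. The balls of radius $\ell$ about the odd points are disjoint and contain no even point. Fix a smooth function $\phi$ that is supported in the unit ball and equals one near the origin. Define

$$P_1\big(x_1+(\xi,y)\big)=-\big(\tfrac12\nu\xi^2+v^Ty\big)\,\phi\big((\xi,y)/\ell\big),\qquad P=\sum_{i\in\mathbb Z}P_1\circ J^i,\qquad F=F_0+P.$$

Then $F\circ J=F-\xi_2$. The pair $(-\nabla F,\nabla^2F)$ equals $(b,H)$ at $x_0$ and $(b',H')$ at $x_1$.

For $k=2$, we have $P=0$. In general, $\|\nabla^iP\|=O\big((\nu\ell^2+\|v\|\ell)\ell^{-i}\big)$ for $0\le i\le3$. For $k=1$, we have $v=0$ and $\ell\asymp\sqrt q$. For $k=3$, we have $\|v\|=O(q^{-1/2})$ and $\ell\asymp q$. In all cases,

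$$|P|=O(q^{1/2}),\qquad \|\nabla^2P\|=O(q^{-3/2}),\qquad \|\nabla^3P\|=O(q^{-5/2}). \tag{31}$$

A *tolerance rule* is any function $T$ such that $0\le T(\Gamma)<\Gamma$ for all $\Gamma>\epsilon$. It prescribes $\tau_j=T(\|g_j\|)$. We require neither continuity nor monotonicity of $T$.

**LEMMA 9.** *There are positive constants $q_0$, $C_0$, and $c_0$ with the following property. Let $q\ge q_0$ be admissible for orbit $k$. Let $\gamma\ge\epsilon$ and $0<h\le1$ satisfy $\gamma^2q/h\le c_0$, and put $\Gamma=\gamma\sqrt{1+\kappa q}$. Suppose that the conditions in row $k$ hold:*

| $k$ | threshold | tolerance | smoothness |
|---|---|---|---|
| 1 | $\epsilon_H\le h\kappa/(2q)$ | $T(\Gamma)\ge2\gamma$ | $\gamma q^{5/2}\ge C_0$ |
| 2 | $\epsilon_H=h\theta(q)$ | $T(\Gamma)<\gamma$ | none |
| 3 | $\epsilon_H<h\theta(q)$ | $T(\Gamma)<\gamma$ | $\gamma q^{5/2}\ge C_0$ |

*Then Algorithm 2 performs at least $c_0h/(\gamma^2q)$ iterations on some problem in $\mathcal F$ with $n\le4$.*

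*Proof.* We first run the method on $F$ from $x_0$, with threshold $\epsilon_H/h$ and tolerances $T(\gamma\|\nabla F(x_j)\|)/\gamma$, and without the outer stopping test. We claim that it generates $x_1,x_2,\dots$. Because $F\circ J=F-\xi_2$, it suffices to check two iterations.

At $x_0$, CR exits at index $k$. For $k=1$, this is because $\zeta_0/\rho_0\to1$ and $\|r_1\|=\|b'\|\le2$. For $k\ge2$, no residual exit occurs, because every residual has norm at least one. Lemma 7 then shows that the first curvature exit is at index $2$ if the threshold equals $\theta(q)$, and at index $3$ if it is smaller. Thus CR returns $d$. By (31) and Lemma 7, the errors in (17) at $t=1$ are $O(q^{-1/2})$. Since $B/A$ tends to a limit in $[\kappa,1]$, the unit step is accepted for large $q$.

At $x_1$, Lemma 8 shows that CR exits at index one and returns $\alpha_1'b'$. Write $q/\alpha_1'=\omega^m$. For this direction,

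$$\omega^mB/A=q\zeta_0'/\rho_0'\to\kappa,$$

and the errors in (17) are $O(q^{-1/2})$ for all $t\le\omega^m$. By (27), the linesearch returns $\omega^m$, and the next iterate is $x_1+qb'=x_2$. This proves the claim.

Now put $\tilde f(x)=(\gamma^2/h)F(hx/\gamma)$. This multiplies gradients by $\gamma$ and Hessians by $h$. No exit above occurs at index zero, so the run of Algorithm 2 on $\tilde f$ from $(\gamma/h)x_0$ consists of the points $(\gamma/h)x_j$. All its gradient norms exceed $\gamma\ge\epsilon$, and all its trial points lie on the segments between iterates.

Each iteration of this run increases $\gamma\xi$ by $O(\gamma^2q/h)$. By (29) and (31), the function $G=\tilde f+\gamma\xi$ satisfies $\|\nabla^2G\|\le2$, and its initial value exceeds its infimum by $O(\gamma^2q/h)$. Finally, $\|\nabla^3G\|=O(q^{-5/2}/\gamma)$, and $\nabla^3G=0$ if $k=2$. Lemma 6 gives the result for large $q_0$ and $C_0$ and small $c_0$. ∎

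### 4.3. Optimality of the exponent.

**THEOREM 3.** *Fix $0<c_1<\frac12$, $c_1<c_2<1$, and $\omega>1$. There are $c_*>0$ and $\epsilon_*>0$ such that the following holds for every $\epsilon\in(0,\epsilon_*]$, every $\epsilon_H\ge0$, and every tolerance rule $T$.*

1. *Algorithm 2 performs at least $c_*\epsilon^{-8/5}$ iterations on some problem in $\mathcal F$ with $n\le4$.*
2. *If $T(\Gamma)\le\epsilon/2+\Gamma^{3/2}$ for all $\Gamma>\epsilon$, it performs at least $c_*\big(\epsilon^{-8/5}+\min(1,\epsilon_H)^{1/2}\epsilon^{-2}\big)$ iterations on some such problem.*

*Proof.* Choose $q_3\asymp\epsilon^{-2/5}$ admissible for orbit 3, with $\epsilon q_3^{5/2}\ge C_0$. Then choose $q_1\asymp\epsilon^{-2/5}$ admissible for orbit 1, with $1+\kappa q_1\ge4(1+\kappa q_3)$. Put

$$\Gamma=\epsilon\sqrt{1+\kappa q_1}\asymp\epsilon^{4/5},\qquad \gamma(q)=\frac{\Gamma}{\sqrt{1+\kappa q}}.$$

Thus $\gamma(q_1)=\epsilon$, and $\gamma(q)\ge2\epsilon$ for $q\le q_3$. Also $\gamma(q)^2q\le\Gamma^2/\kappa=O(\epsilon^{8/5})$. Any application of Lemma 9 with $\gamma=\gamma(q)$ and $h\asymp1$ therefore gives $\Omega(\epsilon^{-8/5})$ iterations. Four cases cover all values of $\epsilon_H$ and $T(\Gamma)$.

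*Case I.* $\epsilon_H>\kappa/(2q_1)$. The last claim of Theorem 2 gives $\Omega(\epsilon^{2/5}\epsilon^{-2})=\Omega(\epsilon^{-8/5})$ iterations.

*Case II.* $\epsilon_H\le\kappa/(2q_1)$ and $T(\Gamma)\ge2\epsilon$. Use orbit 1 with $q=q_1$ and $h=1$.

*Case III.* $\epsilon_H<\theta(q_3)$ and $T(\Gamma)<2\epsilon$. Use orbit 3 with $q=q_3$ and $h=1$.

*Case IV.* $\theta(q_3)\le\epsilon_H\le\kappa/(2q_1)$ and $T(\Gamma)<2\epsilon$. Because $\theta(q)\asymp q^{-2}$, the number $\epsilon_H^{-1/2}$ is $O(q_3)$, and it is large when $\epsilon$ is small. Choose $q_2$ admissible for orbit 2 in $[\bar q,2\omega\bar q]$, where $\bar q$ is a sufficiently small constant multiple of $\epsilon_H^{-1/2}$. Then $q_2\le q_3$, $\theta(q_2)\ge\epsilon_H$, and $\theta(q_2)\asymp\epsilon_H$. Use orbit 2 with $q=q_2$ and $h=\epsilon_H/\theta(q_2)$.

This proves part 1.

Part 2 follows from part 1 if $\epsilon_H\le\epsilon^{4/5}$. It follows from the last claim of Theorem 2 if $\epsilon_H$ is at least a fixed small constant. In the remaining range, choose $q\asymp\epsilon_H^{-1/2}$ admissible for orbit 2, with $q\ge q_0$ and $\theta(q)\ge\epsilon_H$. Take $h=\epsilon_H/\theta(q)\asymp1$ and $\gamma=\epsilon$. Since $q=O(\epsilon^{-2/5})$, we have $\gamma^2q/h=O(\epsilon^{8/5})$ and, for small $\epsilon$,

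$$T\big(\gamma\sqrt{1+\kappa q}\big)\le\epsilon/2+O(\epsilon^{6/5})<\gamma.$$

Lemma 9 gives $\Omega(\epsilon_H^{1/2}\epsilon^{-2})$ iterations, and this term is the larger of the two. ∎

**COROLLARY 1.** *Assume* (18), *let $0\le\epsilon_H\le1$, and use a tolerance rule that satisfies* (19). *For small $\epsilon$, the worst-case number of iterations of Algorithm 2 on $\mathcal F$ is at least a constant times* (3), *and at most a constant times* (3) *multiplied by $\log(1/\epsilon)$.*

*Proof.* Combine Theorem 1 with part 2 of Theorem 3. ∎

## 5. Discussion.

Replacing CG with CR in the Dembo–Steihaug method lowers the best attainable exponent from at least $2$ to exactly $8/5$, within the family of linesearches and stopping tests studied here. No shift of the Hessian is needed. With the recurrences of Dahito and Orban, a call to CR uses at most $n+1$ products with $H$. In any fixed dimension $n\ge2$, the separation from CG therefore also holds for operator-vector products.

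The gain depends on the linesearch. A unit step turns the residual into the next gradient. An expansion by more than two forces the gradient norm to grow, which cannot continue for long without a large decrease in $f$. The experiments of Dahito and Orban use backtracking only, for which Theorem 2 rules out any gain in the worst case. Our results do not predict performance on a test set, but they suggest repeating the comparison under (18) and (19).

The term $\epsilon_H^{1/2}\epsilon^{-2}$ in (3) is attained by orbit 2, where the test on $p_k^THp_k$ stops CR while the residual still has curvature well above the threshold. In the setting of Corollary 1, the restriction $\epsilon_H=O(\epsilon^{4/5})$ is thus necessary, up to logarithmic factors, for the exponent $8/5$.

We do not know whether the logarithm in Theorem 1 can be removed. Theorem 3 does not cover thresholds that vary between iterations, or tolerances that depend on $j$, on $H_j$, or on earlier iterates. Whether such rules can reach $\epsilon^{-3/2}$ while still discarding the direction of low curvature remains open.

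## REFERENCES

H. Akaike (1959), *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11, pp. 1–16.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford (2020), *Lower bounds for finding stationary points I*, Math. Program., 184, pp. 71–120.

C. Cartis, N. I. M. Gould, and Ph. L. Toint (2010), *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20, pp. 2833–2852.

M.-A. Dahito and D. Orban (2019), *The conjugate residual method in linesearch and trust-region methods*, SIAM J. Optim., 29, pp. 1988–2025.

R. S. Dembo and T. Steihaug (1983), *Truncated-Newton algorithms for large-scale unconstrained optimization*, Math. Program., 26, pp. 190–212.

M. R. Hestenes and E. Stiefel (1952), *Methods of conjugate gradients for solving linear systems*, J. Res. Natl. Bur. Stand., 49, pp. 409–436.

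Y. Liu and F. Roosta (2022a), *MINRES: From negative curvature detection to monotonicity properties*, SIAM J. Optim., 32, pp. 2636–2661.

Y. Liu and F. Roosta (2022b), *A Newton-MR algorithm with complexity guarantees for nonconvex smooth unconstrained optimization*, arXiv:2208.07095.

D. G. Luenberger (1970), *The conjugate residual method for constrained minimization problems*, SIAM J. Numer. Anal., 7, pp. 390–398.

Yu. Nesterov and B. T. Polyak (2006), *Cubic regularization of Newton method and its global performance*, Math. Program., 108, pp. 177–205.

F. Rahbarnia, D. Monnet, and D. Orban (2026), *A modified quasi-Newton method for unconstrained optimization with nonpositive curvature detection and structured complexity*, arXiv:2611.25133.

C. W. Royer, M. O'Neill, and S. J. Wright (2020), *A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization*, Math. Program., 180, pp. 451–488.

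D. S. Scott (1979), *How to make the Lanczos algorithm converge slowly*, Math. Comp., 33, pp. 239–247.

E. Stiefel (1955), *Relaxationsmethoden bester Strategie zur Lösung linearer Gleichungssysteme*, Comment. Math. Helv., 29, pp. 157–179.

H. Zeng, Y. Liu, W. Ouyang, and A. Milzarek (2026), *A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection*, arXiv:2601.01575.
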